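# No Kernel for All Scales: What Support Vector Machines Can Learn from Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rätsch, Onoda and Müller conjectured that soft margin boosting outperforms the support vector machine (SVM) because a fixed kernel cannot follow data that vary on many scales. We prove a worst-case form of this conjecture for every kernel, and determine exactly which classes an SVM can learn from noisy labels.

A class is learnable by an SVM under random label noise, uniformly over input distributions, if and only if it can be embedded with a uniformly positive margin. The lower bound concerns the actual test error. It allows unbounded and discontinuous kernels, all the usual convex losses, and a regularization constant chosen by an oracle after training. In particular, no kernel learns noisy thresholds on the line, although they are linearly separable in one dimension.

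With $l$ examples, the number of octaves that the best kernel can resolve lies between the orders $l^{1/2}$ and $l^6$. For Gaussian kernels, one problem defeats all widths at once. Soft margin boosting with adaptive widths solves these problems at rate $l^{-1/2}$, whatever the number of scales.

**Keywords:** support vector machines, boosting, soft margin, label noise, margin complexity, lower bounds

## 1. Introduction

Boosting and SVMs both combine features linearly, and both handle noise through a soft margin (Cortes & Vapnik, 1995; Rätsch, Onoda, & Müller, 2001). In their benchmark study, Rätsch et al. found regularized AdaBoost slightly ahead of the SVM. They conjectured that the SVM loses multi-scale information because it is tied to one kernel, while their base learner adapts the widths of its radial basis function (RBF) units.

This explanation is not obviously right. One kernel can mix many widths, weak regularization lets even a wide kernel resolve fine detail, and only the sign of the fitted function matters. The underlying question is which problems an SVM can solve when its kernel is designed as well as possible.

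Earlier lower bounds leave this open. Some classes have no embedding of large margin or small dimension (Ben-David, Eiron, & Simon, 2002), and thresholds on $N$ points admit only a margin of order $1/\log N$ (Forster et al., 2003). But a small margin does not by itself make an SVM fail. Arguments based on dimension (Kamath, Montasser, & Srebro, 2020) cannot bound the classification error for thresholds, which embed in the line. Long and Servedio (2010) show that label noise defeats convex losses for particular features. The closest result is that of Daniely, Linial, and Shalev-Shwartz (2014). It covers general kernels, for high-dimensional halfspaces under adversarial noise, subject to a bound on norm or dimension. In regression there are lower bounds for estimators that are linear in the labels (Donoho & Johnstone, 1998) and for interpolation in Sobolev spaces (Rakhlin & Zhai, 2019; Karhadkar et al., 2026). On the other hand, specially designed kernels can interpolate harmlessly (Haas et al., 2023).

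Here we show that, with label noise, a large margin embedding is **necessary** as well as sufficient. We place no restriction on the kernel, the dimension or the norm of the solution.

In Section 2 we describe a configuration of points on which an SVM fails for every regularization constant. In Section 3 we show that every kernel admits such a configuration unless the class has a large margin. We also bound the number of scales that a kernel can resolve, and treat Gaussian kernels of tunable width. Section 4 supplies the upper bounds, which give the characterization and the separation from boosting. Section 5 discusses the scope of the results.

## 2. Analysis of the SVM on noisy data

### 2.1. Algorithm

Let $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where $\phi$ is any map from the input set $\mathcal X$ to a Hilbert space. Given examples $(X_i,Y_i)\in\mathcal X\times\{\pm1\}$, $i=1,\dots,l$, and a constant $C>0$, a *solution* is any $f=\langle w,\phi(\cdot)\rangle+b$ minimizing

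$$\frac12\|w\|^2+C\sum_{i=1}^l g(Y_if(X_i)). \tag{1}$$

We call the loss $g:\mathbb R\to[0,\infty)$ *admissible* if it is convex, is differentiable at $0$ with $g'(0)<0$, and has subgradients bounded in absolute value by a multiple of $1+g$. The hinge, squared hinge, squared, logistic and exponential losses are admissible. After rescaling $f$ and $C$ we may assume $g(0)=1$ and $g'(0)=-1$, so that $g(t)\ge1-t$.

A *noisy problem* consists of an input distribution $P$ and a target $h:\mathcal X\to\{\pm1\}$. Each label is $h(X_i)$, flipped independently with probability $\eta\in(0,\frac12)$. The test error is

$$R(f)=\eta+(1-2\eta)\,P(\operatorname{sign}f\ne h).$$

Ties may be broken arbitrarily. On a general set $\mathcal X$ we use discrete distributions only.

In Sections 2 and 3 and their appendices, $c$ and $K$ denote positive constants depending only on $\eta$ and $g$, and $l$ exceeds such a constant. A problem *defeats* a kernel if, with probability at least $1-e^{-cl}$,

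$$R(f)\ge\eta+c\quad\text{for all }C>0\text{ and all solutions }f .$$

No rule for choosing $C$ can then help, even one that knows the test error.

Comparison with $f=0$ shows that the total loss of a solution is at most $l$, and that

$$\|w\|^2\le2Cl,\qquad Y_if(X_i)\ge-l. \tag{2}$$

The optimality condition for $w$ gives coefficients $\beta_i$ with

$$w=C\sum_i\beta_i\phi(X_i),\qquad -Y_i\beta_i\in\partial g(Y_if(X_i)),\qquad \sum_i|\beta_i|\le Kl. \tag{3}$$

### 2.2. Margin complexity

Let $H$ be a class of $\pm1$-valued functions and let $S\subseteq\mathcal X$ be finite. The *margin complexity* $\operatorname{mc}(H,S)$ (Linial et al., 2007) is the infimum of all $B$ for which there are Hilbert space vectors satisfying

$$\|\Phi(x)\|\le1,\qquad\|w_h\|\le B,\qquad h(x)\langle w_h,\Phi(x)\rangle\ge1\qquad(x\in S,\ h\in H).$$

Put $\operatorname{mc}(H)=\sup_S\operatorname{mc}(H,S)$. This quantity belongs to the class and does not involve the kernel in (1).

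A *size* is a nonnegative, monotone, subadditive function $\nu$ on finite sets with $\nu(\emptyset)=0$. Cardinality is a size. So is $\operatorname{mc}(H,\cdot)$, since disjoint sets can be embedded in orthogonal spaces. If $S$ is split into $q$ parts, one of them has size at least $\nu(S)/q$.

### 2.3. A design with three parts

If the labels have mean $\bar Y$, the constant function $t$ has average loss $1-\bar Yt+o(t)$. We can therefore fix $\varepsilon\in(0,\frac1{10}]$ such that some constant function has average loss at most $1-4\varepsilon$ whenever $\bar Y\ge(1-2\eta)/4$. Set

$$p=(1-e^{-\eta/2})(1-e^{-(1-\eta)/2}),\qquad\delta=l^{-4},$$

$$s=\lfloor\varepsilon l/2\rfloor,\qquad r=\lfloor ps/16\rfloor-2,\qquad m=l-r-s.$$

Then $r\ge cl$ and $m\ge(1-\varepsilon)l$.

A *design* is a list of $l$ points, not necessarily distinct, together with a target $h$. We call the entries *slots* and let $P$ pick a slot uniformly. There are three kinds:

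- The *detectors* $d_1,\dots,d_r$ will have their noisy labels memorized if $C$ is large.
- The *anchors* $a_1,\dots,a_s$ will keep $f$ from becoming steep if $C$ is small.
- The *core* $x_1,\dots,x_m$ will then be impossible to resolve. The target is positive on exactly $\lceil3m/4\rceil$ core slots.

For a slot $z$, let $\beta(z)$ be the sum of the $\beta_i$ of the examples drawn from it. Call $z$ *tied* if it is drawn with both labels, and *stray* if it is drawn exactly once, with a flipped label. By (2), (3) and convexity of $g$,

$$z\text{ tied}\ \Rightarrow\ |f(z)|\le l, \tag{4}$$

$$z\text{ stray and }h(z)f(z)\ge0\ \Rightarrow\ h(z)\beta(z)\le-1. \tag{5}$$

Except with probability $e^{-cl}$, the sample is *typical* in the following sense.

1. We have $\bar Y\ge(1-2\eta)/4$, and at least $(1-2\varepsilon)l$ examples come from the core.
2. Consider the positive detectors, the negative detectors, the positive core and the negative core. Each of these groups that has at least $r/3$ slots contains at least $\eta r/12$ strays.
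3. The tied anchors include a set of *marked* anchors, where each anchor is marked independently with probability $p$.

The first statement is Hoeffding's inequality, since $\mathbf E\bar Y\ge0.35(1-2\eta)$. The second is the bounded differences inequality, since a slot is stray with probability at least $\eta/e$. For the third, extend the sample to an infinite sequence and take an initial segment whose length is Poisson with mean $l/2$. Mark the anchors that are tied within this segment. Its length exceeds $l$ only with exponentially small probability.

**Lemma 1.** *Suppose that the sample is typical and that some $\tau\ge0$ has the following properties.*

*(T1) Either $\tau=0$, or there are vectors $u_1,\dots,u_r$ with $\|u_j\|\le2/\tau$, with $\langle u_j,\phi(d_i)\rangle=\mathrm I(i=j)$, and with $|\langle u_j,\phi(z)\rangle|\le2\delta$ at all anchors and core slots $z$.*

*(T2) For every solution with $C\tau^2\le32l$ there are $\theta\in\mathbb R$ and $\lambda\ge0$ such that*

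$$|f(x_i)-\theta-\lambda\beta(x_i)|\le l^{-3/2}\qquad(i=1,\dots,m).$$

*Then, for every $C>0$, every solution has $hf<0$ on at least $\eta r/12$ slots.*

**Proof:** Let $C\tau^2>32l$. Taking the inner product of (3) with $u_j$ and using (2), we get

$$|\beta(d_j)|\le\frac{2\|w\|}{C\tau}+2\delta Kl\le\frac12+2\delta Kl<1.$$

By (5), $hf<0$ at every stray detector.

Let $C\tau^2\le32l$. Suppose that $hf\ge0$ at a stray of the positive core and also at a stray of the negative core. Then (5) and (T2) give

$$\theta-\lambda+l^{-3/2}\ge0\ge\theta+\lambda-l^{-3/2},$$

so $|\theta|+\lambda\le l^{-3/2}$. By (T2) and (3), $|f|\le Kl^{-1/2}\le\varepsilon$ on the whole core. The total loss is then at least $(1-2\varepsilon)(1-\varepsilon)l>(1-4\varepsilon)l$. A constant function does better in (1), which is a contradiction. Hence $hf<0$ at all strays in one of the two parts of the core. □

## 3. Fixed kernels and label noise

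We now build a design for an arbitrary kernel. We start from a very large set of candidates and shrink it as we choose the detectors, the anchors and the core.

### 3.1. Choosing the design

The detectors come from the classical maximal volume construction.

**Lemma 2.** *Let $\nu(S)>0$. There are $\tau\ge0$, a subspace $E$ of dimension at most $r+1$, points $d_1,\dots,d_r\in S$ and a set $S_1\subseteq S$ such that*

- *$\phi(d_j)\in E$ for all $j$, and $\operatorname{dist}(\phi(x),E)\le\tau$ for all $x\in S$;*
- *$\nu(S_1)\ge(\delta/3)^{r+1}\nu(S)$;*
- *(T1) holds whenever the anchors and the core lie in $S_1$.*

**Proof:** If $\phi(S)$ spans at most $r$ dimensions, let $E$ be its span and take $\tau=0$, $S_1=S$ and arbitrary detectors.

Otherwise choose $d_0,\dots,d_r\in S$ whose features span a parallelepiped of maximal volume. Let $E$ be their span and $d_0^*,\dots,d_r^*\in E$ the dual basis. Put $c_j(x)=\langle d_j^*,\phi(x)\rangle$. Replacing $d_j$ by $x$ multiplies the squared volume by

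$$c_j(x)^2+\|d_j^*\|^2\operatorname{dist}(\phi(x),E)^2,$$

and this factor is at most one. Hence $|c_j(x)|\le1$ and $\operatorname{dist}(\phi(x),E)\le\tau:=1/\max_j\|d_j^*\|$.

Split $[-1,1]^{r+1}$ into cubes of side at most $\delta$. This gives a set $S_1$ of the stated size and numbers $\bar c_j$ with $|c_j(x)-\bar c_j|\le\delta$ on $S_1$. Renumber so that $|\bar c_0|$ is largest, and do not use $d_0$ as a detector. The vectors $u_j=d_j^*-(\bar c_j/\bar c_0)d_0^*$, with $0/0=0$, satisfy (T1). □

When $C\tau^2\le32l$, the regularizer controls the part of $f$ orthogonal to $E$. The part within $E$ may be almost unregularized, and the anchors must control it. The difficulty is that (4) applies only to a random subset of them.

**Lemma 3.** *Let $\nu(S)>0$, $n=r+2$ and $v:S\to\mathbb R^n$. There are $a_1,\dots,a_s\in S$ and $S'\subseteq S$ with $\nu(S')\ge e^{-Kl^3}\nu(S)$ that have the following property. If each anchor is marked independently with probability $p$, then with probability at least $1-e^{-ps/16}$ every linear function $F$ satisfies*

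$$|F(v(x))-F(v(x'))|\le\delta\max_{t\text{ marked}}|F(v(a_t))|\qquad(x,x'\in S').$$

Appendix A contains the proof.

It remains to find core points of both classes that the kernel treats alike. A class without a large margin always supplies them.

**Lemma 4.** *Let $\psi$ map $S$ into the unit ball of a Hilbert space, and let $\operatorname{mc}(H,S)\ge\exp(3000\,l^{20})$. Then there are $h\in H$, a number $\gamma$ and $x_1,\dots,x_m\in S$ such that exactly $\lceil3m/4\rceil$ of the values $h(x_i)$ are positive and*

$$|\langle\psi(x_i),\psi(x_j)\rangle-\gamma|\le\delta\qquad(i\ne j).$$

This is proved in Appendix B.

### 3.2. A large margin is necessary

**Theorem 5.** *If $\operatorname{mc}(H)>\exp(l^{21})$, then every kernel is defeated by a noisy problem with target in $H$.*

**Proof:** Use the size $\nu=\operatorname{mc}(H,\cdot)$ and choose a finite $S$ with $\nu(S)>\exp(l^{21})$. Lemma 2 gives $\tau$, $E$, the detectors and $S_1$. With $\Pi$ the orthogonal projection onto $E$, put

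$$v(x)=(\Pi\phi(x),1),\qquad\psi(x)=(\phi(x)-\Pi\phi(x))/\tau,$$

where $\psi=0$ if $\tau=0$. Then $\|\psi\|\le1$ on $S$, and $\psi$ vanishes at the detectors.

Lemma 3, applied to $S_1$ and $v$, gives the anchors and a set $S_2\subseteq S_1$. Split $S_2$ into at most $(3/\delta)^{s+1}$ parts on which each of the functions

$$\|\psi(x)\|^2,\qquad\langle\psi(a_t),\psi(x)\rangle\quad(t=1,\dots,s)$$

varies by at most $\delta$. One part $S_3$ has size at least $\exp(l^{21}-Kl^3)$. Lemma 4, applied to $S_3$, gives the target and the core. By the Cauchy–Schwarz inequality, $\gamma\le\|\psi(x_1)\|^2+2\delta$. So $\gamma'=\max(0,\|\psi(x_1)\|^2-\gamma)$ satisfies

$$\big|\langle\psi(x_i),\psi(x_j)\rangle-\gamma-\gamma'\,\mathrm I(i=j)\big|\le3\delta\qquad\text{for all }i,j. \tag{6}$$

Property (T1) holds by construction. To verify (T2), assume that the sample is typical, that the event in Lemma 3 occurs, and that $C\tau^2\le32l$. Write

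$$f(x)=F(v(x))+\tau\langle w,\psi(x)\rangle$$

with $F$ linear. By (2), the second term is at most $8l$ in absolute value. By (4), $|F(v(a_t))|\le9l$ at every marked anchor. The first term therefore varies by at most $9l\delta$ on the core.

By (3), the second term at $x_i$ equals

$$C\tau^2\sum_z\beta(z)\langle\psi(z),\psi(x_i)\rangle,$$

where the sum is over all slots. The detectors contribute nothing. The choice of $S_3$ controls the anchors, and (6) controls the core. So this expression is a number independent of $i$, plus $C\tau^2\gamma'\beta(x_i)$, plus an error of at most $Kl^2\delta$. Thus (T2) holds with $\lambda=C\tau^2\gamma'$.

The events that we assumed do not depend on $C$. Lemma 1 now gives $R(f)\ge\eta+(1-2\eta)\eta r/(12l)$ for all $C$ simultaneously. □

### 3.3. How many scales can a kernel resolve?

Consider the grid of $2^D$ equally spaced points in $[0,1)$. Its distances range over $D$ octaves. For thresholds on this grid, counting gives much more than Theorem 5.

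**Theorem 6.** *If $D\ge l^6$, every kernel on the grid is defeated by a noisy problem whose target is a single threshold.*

**Proof:** Repeat the preceding proof with cardinality as the size. The set $S_3$ then has at least $2^De^{-Kl^3}$ points. Cover $[-1,1]$ by $q=2l^4$ intervals of length $\delta$, and colour each pair in $S_3$ by an interval containing $\langle\psi(x),\psi(x')\rangle$.

By Ramsey's theorem, any $q^{qm}\le\exp(Kl^5\log l)$ points contain $m$ points whose pairs all have the same colour. Take these as the core, and place the threshold so that $\lceil3m/4\rceil$ of them are positive. This replaces Lemma 4, and the rest of the proof is unchanged. □

The use of Ramsey's theorem against threshold learners follows Alon et al. (2019), who applied it to private learning.

In practice the width of a Gaussian kernel is tuned along with $C$. This does not remove the obstruction.

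**Theorem 7.** *There is a noisy problem on the line, with target $\operatorname{sign}(x)$, that defeats all kernels $\exp(-(x-x')^2/2\sigma^2)$ at once. That is, with probability at least $1-e^{-cl}$, every solution for every $\sigma>0$ and $C>0$ has $R(f)\ge\eta+c$.*

The proof, in Appendix C, uses three widely separated scales, one for each part of the design.

## 4. Learning with a large margin or with adaptive widths

### 4.1. Two upper bounds

We now use the hinge loss and allow any distribution whose Bayes rule $h$ lies in $H$. The *excess error* is $R(f)-R(h)$.

For boosting we take the linear programming version in Eq. (22) of Rätsch et al. (2001). Given $h_1,\dots,h_T\in H$, it returns $f=\sum_tc_th_t$, with $c_t\ge0$, minimizing

$$\sum_tc_t+C\sum_i(1-Y_if(X_i))_+. \tag{7}$$

We assume that $h_1$ minimizes the training error over $H$. This holds if the hypotheses come from AdaBoost with an exact base learner.

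**Lemma 8.** *Let $0<\alpha<1$. With a suitable $C$ that does not depend on the distribution, each of the following holds with probability at least $1-\alpha$.*

*(a) If $H$ has VC dimension $V$, the solutions of (7) have excess error $O\big(\sqrt{(V+\log(2/\alpha))/l}\big)$.*

*(b) Let $k(x,x)\le\kappa^2$ for all $x$. If some $f_0=\langle w_0,\phi\rangle+b_0$ has $\|w_0\|\le B$ and $|f_0-h|\le\xi\le1$ everywhere, the solutions of (1) have excess error at most $\xi+O\big((1+\kappa B)\sqrt{\log(2/\alpha)/l}\big)$.*

Bounds of this kind are standard. Appendix D gives a short derivation.

### 4.2. Which classes can an SVM learn?

**Corollary 9.** *For any class $H$, the following are equivalent.*

1. *$\operatorname{mc}(H)<\infty$.*
2. *For some kernel and some constants $C_l$, the excess error of the hinge loss SVM tends to zero in probability, uniformly over distributions with Bayes rule in $H$.*
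3. *For some noise rate $\eta\in(0,\frac12)$, some admissible loss and some kernels $k_l$, the infimum of the excess error over all $C$ and all solutions tends to zero in probability, uniformly over noisy problems with target in $H$.*

**Proof:** Statement 2 implies statement 3, and statement 3 implies statement 1 by Theorem 5.

Assume statement 1 and put $B=\operatorname{mc}(H)+1$. The requirements in Section 2.2 are closed conditions on a Gram matrix with bounded entries. By compactness they can be met on all of $\mathcal X$ at once. Take $k(x,x')=\exp\langle\Phi(x),\Phi(x')\rangle$, which is bounded by $e$. For this kernel, the function $\langle w_h,\Phi(\cdot)\rangle^j$ has norm at most $\sqrt{j!}\,B^j$.

As in Shalev-Shwartz, Shamir, and Sridharan (2011), we approximate the sign by a polynomial. Given $\xi$, choose a polynomial $Q$ with $|Q(t)-\operatorname{sign}t|\le\xi$ for $1\le|t|\le B$. Then $Q(\langle w_h,\Phi(\cdot)\rangle)$ is within $\xi$ of $h$, and its norm is bounded independently of $h$. Apply Lemma 8(b), letting $\xi$ and $\alpha$ tend to zero slowly. □

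**Note 10.** The noise is essential. Without it, a linear SVM with sufficiently large $C$ separates any sample labeled by a halfspace of $\mathbb R^N$, and so learns halfspaces by the VC bound. With any fixed positive noise rate, Theorem 6 shows that no kernel learns this class. The same holds for stumps, decision trees and balls, since each contains the thresholds on arbitrarily large finite sets.

### 4.3. Comparison with boosting

Thresholding an RBF unit with adaptive centre and width gives a ball or its complement. In $\mathbb R^N$ these hypotheses have VC dimension at most $N+2$, and they realize every threshold on finitely many collinear points.

**Corollary 11.** *Consider noisy threshold problems on the line, at a fixed confidence level.*

1. *Soft margin boosting (7) of thresholded RBF units has excess error $O(l^{-1/2})$ on all of them.*
2. *On a grid with $D$ octaves, one fixed kernel achieves excess error $O(D/\sqrt l)$.*
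3. *If $D\ge l^6$, every kernel has worst-case excess error at least $c$ on that grid, even with the best $C$.*

**Proof:** Part 1 is Lemma 8(a), and part 3 is Theorem 6. For part 2, let $\phi(x)$ list the indicators of the dyadic intervals of the grid, so that $k(x,x)=D+1$. The positive side of a threshold is a disjoint union of at most $D$ such intervals. Lemma 8(b) applies with $\xi=0$, $b_0=-1$ and $B=2\sqrt D$. □

## 5. Conclusion

Under label noise, SVMs learn exactly the classes of finite margin complexity. Low dimension, which suffices without noise, is no substitute for a margin. This gives the conjecture of Rätsch et al. a precise form. A well designed kernel can follow several scales, but every kernel needs a number of examples that grows as a power of the number of scales. Boosting with adaptive widths has no such cost.

These are worst-case results, and they do not identify what caused the differences on any particular benchmark. The hard distributions are discrete and depend on $l$, so there is no conflict with universal consistency (Steinwart, 2002). The proof uses the unpenalized offset in (1). Apart from the Gaussian width in Theorem 7, it does not cover kernels learned from the data.

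Two quantitative questions remain. One is the correct exponent between $l^{1/2}$ and $l^6$. The other is whether the exponential in Theorem 5 can be replaced by a polynomial.

## Appendix

### A. Proof of Lemma 3

We identify points with their images under $v$, and use two known facts.

- Every finite subset of $\mathbb R^n$ contains at most $n$ points of which all its points are linear combinations with coefficients in $[-1,1]$. A basis of maximal volume has this property by Cramer's rule. We call it an *Auerbach basis*.
- Given a distribution and a family of events of VC dimension $V$, there is a list of $O(V)$ points whose frequencies match the probabilities of all these events within $\frac14$ (Vapnik & Chervonenkis, 1971).

*Choosing one anchor.* Say that $a$ *dominates* a set $T'$ over a subspace $W$ if

$$\operatorname{dist}(x,W)\le n\operatorname{dist}(a,W)\qquad\text{for all }x\in T'.$$

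Let $\nu(T)>0$, and let $\pi$ be a finitely supported distribution on subspaces. We claim that there are $a\in T$ and $T'\subseteq T$, with $\nu(T')\ge2^{-Kn^2}\nu(T)$, such that $a$ dominates $T'$ with $\pi$-probability at least $\frac14$.

Represent $W$ by the quadratic form $q_W=\operatorname{dist}(\cdot,W)^2$. Homogeneous halfspaces in the space of quadratic forms have VC dimension at most $n^2$. Choose forms $q_1,\dots,q_J$, with $J\le Kn^2$, that approximate $\pi$ within $\frac14$ on these halfspaces.

We halve repeatedly, as in the same-type lemma of Bárány and Valtr (1998). Given a set $A$ of positive size and a form $q$, let $\theta$ be the largest value of $q$ on $A$ for which $\nu(A\cap\{q\ge\theta\})\ge\nu(A)/2$. Subadditivity gives $\nu(A\cap\{q\le\theta\})\ge\nu(A)/2$ as well. Call $\theta$ the median of $A$.

Start with $A=A'=T$. For each $q_j$ in turn, keep the upper part of the set with the larger median and the lower part of the other. Both final sets have size at least $2^{-J}\nu(T)$. For each $j$, all values of $q_j$ on one of them are at least as large as all its values on the other. After exchanging names if necessary, $A$ is the upper set for at least half of the indices.

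Take any $a\in A$, put $T'=A'$, and let $z_1,\dots,z_{n'}$ be an Auerbach basis of $T'$. The halfspace

$$\Big\{q:\ \sum_iq(z_i)\le n\,q(a)\Big\}$$

contains at least half of the $q_j$, so its probability is at least $\frac14$. If it contains $q_W$, then every $x\in T'$ satisfies

$$\operatorname{dist}(x,W)\le\sum_i\operatorname{dist}(z_i,W)\le n\operatorname{dist}(a,W)$$

by the Cauchy–Schwarz inequality. This proves the claim.

*Choosing all anchors.* We construct deterministic sets $S=T_0\supseteq\dots\supseteq T_s$ and points $a_t\in T_{t-1}$. We also construct subspaces $W_t$ that depend on the first $t$ marks, starting from $W_0=\{0\}$.

Step $t$ *succeeds* if $a_t$ is marked and dominates $T_t$ over $W_{t-1}$. In that case let $W_t$ be the span of $W_{t-1}$ and $a_t$. Otherwise let $W_t=W_{t-1}$. Let $N_t$ count the successes up to step $t$.

Choose $a_t$ and $T_t$ by the claim, with $T=T_{t-1}$. For $\pi$ take the law of $W_{t-1}$ after the outcomes have been reweighted in proportion to $2^{-N_{t-1}}$. The new mark is independent of the earlier ones, so

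$$\mathbf E\,2^{-N_t}\le(1-p/8)\,\mathbf E\,2^{-N_{t-1}}.$$

Since $n\le ps/16$, we obtain $\mathbf P(N_s<n)\le2^ne^{-ps/8}\le e^{-ps/16}$. Moreover, $\nu(T_s)\ge2^{-Kn^2s}\nu(S)$.

*Bounding $F$.* Suppose $N_s\ge n$, and let $M$ be the maximum of $|F|$ over the marked anchors. Let $y_1,\dots,y_n$ be the first $n$ successful anchors, and let $e_j$ be the component of $y_j$ orthogonal to $y_1,\dots,y_{j-1}$.

Every later anchor and every point of $T_s$ lies within $n\|e_j\|$ of the span of $y_1,\dots,y_{j-1}$. If some $e_j$ vanishes, they all lie in that span. Otherwise the $e_j$ span $\mathbb R^n$. In both cases,

$$y_i=e_i+\sum_{j<i}\lambda_{ij}e_j,\qquad x=\sum_j\lambda_j(x)e_j\quad(x\in T_s),$$

with all coefficients at most $n$ in absolute value. The sums $U_i=\sum_{j\le i}|F(e_j)|$ thus satisfy $U_i\le(n+1)U_{i-1}+M$. Hence $|F|\le nU_n\le(n+1)^nM$ on $T_s$.

Finally, split $T_s$ according to its coordinates in an Auerbach basis, using cubes of side at most $\delta_1=\delta/(n(n+1)^n)$. This splitting does not depend on the marks. One part $S'$ has size at least $(\delta_1/3)^n\nu(T_s)\ge e^{-Kl^3}\nu(S)$. On it, $F$ varies by at most $n\delta_1(n+1)^nM=\delta M$. □

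### B. Proof of Lemma 4

We condition on noisy observations of $\psi$. The fact that this reduces covariances is the principle of stochastic localization (Eldan, 2020; El Alaoui & Montanari, 2022). Large margin complexity will ensure that the observations reveal little about the label.

Since $S$ is finite, we may assume that $\psi$ takes values in a Euclidean space. Put $J=(65\,l^{10})^2$. Given $X=x$, let $Z_1,\dots,Z_J$ be independent Gaussian vectors with mean $\psi(x)$ and identity covariance. Their joint density relative to the standard Gaussian measure is

$$L_x(z)=\prod_{t=1}^J\exp\big(\langle\psi(x),z_t\rangle-\tfrac12\|\psi(x)\|^2\big).$$

In $L^2$ of that measure, $\|L_x\|_2\le e^{J/2}$.

*The label stays uncertain.* Put $\Phi(x)=e^{-J/2}L_x$. For $h\in H$, let $\zeta_h$ be the point of smallest norm in the convex hull of the vectors $h(x)\Phi(x)$. If $\zeta_h\ne0$, then $w_h=\zeta_h/\|\zeta_h\|^2$ satisfies $h(x)\langle w_h,\Phi(x)\rangle\ge1$ on $S$.

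Since $\operatorname{mc}(H,S)>8e^{J/2}$, some $h$ has $\|\zeta_h\|\le e^{-J/2}/8$. Fix this $h$, and draw $X$ according to the convex weights that define $\zeta_h$. Then

$$\mathbf E\,\big|\mathbf E[h(X)\mid Z_1,\dots,Z_J]\big|=\|\mathbf E\,h(X)L_X\|_1\le\|\mathbf E\,h(X)L_X\|_2\le\tfrac18. \tag{8}$$

By Jensen's inequality, the same bound holds if we condition on fewer observations.

*The covariance becomes small.* Let $\Sigma_t$ be the covariance of $\psi(X)$ given $Z_1,\dots,Z_t$. Its trace is at most one. Given these observations, the best affine prediction of $\psi(X)$ from $Z_{t+1}$ has error covariance $\Sigma_t-\Sigma_t(\Sigma_t+I)^{-1}\Sigma_t$. The conditional mean does at least as well, so

$$\mathbf E\operatorname{tr}\Sigma_{t+1}\le\mathbf E\operatorname{tr}\Sigma_t-\tfrac12\mathbf E\operatorname{tr}\Sigma_t^2.$$

Hence $\mathbf E\operatorname{tr}\Sigma_t^2\le2/J$ for some $t<J$.

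By Markov's inequality, $\operatorname{tr}\Sigma_t^2>4/J$ has probability at most $\frac12$. By (8), the conditional mean of $h(X)$ exceeds $\frac12$ in absolute value with probability at most $\frac14$. So there is a conditional distribution $Q$ on $S$ under which both labels have probability at least $\frac14$, and the covariance $\Sigma$ of $\psi$ satisfies $\operatorname{tr}\Sigma^2\le4/J$.

*Sampling the core.* Let $\mu$ be the mean of $\psi$ under $Q$, and put $\gamma=\|\mu\|^2$. For independent $X,X'\sim Q$,

$$\mathbf E\big(\langle\psi(X),\psi(X')\rangle-\gamma\big)^2=\operatorname{tr}\Sigma^2+2\langle\mu,\Sigma\mu\rangle\le8/\sqrt J.$$

Draw the $x_i$ independently from $Q$, each conditioned on its required label. Each conditional law has density at most $4$ relative to $Q$. The probability that some pair violates the conclusion is therefore at most

$$\frac{m^2}2\cdot16\cdot\frac8{\delta^2\sqrt J}\le\frac{64}{65}<1.\qquad\square$$

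### C. Proof of Theorem 7

Take distinct nonzero integers as detectors, at least $r/3$ of each sign. The anchors will be distinct points of $(0,\rho_1)$. The core will consist of nonzero points of $[-\rho_2,\rho_2]$ with the required signs. The radii $\rho_1,\rho_2\le\frac12$ are chosen below, independently of $\sigma$.

Assume that the sample is typical and that at least $r+1$ anchors are tied. Since $ps\ge16(r+2)$, this has probability at least $1-e^{-cl}$. Fix $\sigma_0>0$ with $\exp(-1/(8\sigma_0^2))\le\delta$.

*Narrow kernels.* If $\sigma<\sigma_0$, the kernel value between a detector and any other slot is at most $\delta$. By (3),

$$|f(d_j)-b-C\beta(d_j)|\le C/2.$$

By (5), a positive stray detector with $hf\ge0$ forces $b\ge C/2$, and a negative one forces $b\le-C/2$. So all stray detectors of one sign are misclassified.

*Wide kernels.* Let $\sigma\ge\sigma_0$. The functions $x^je^{-x^2/2\sigma^2}/(\sigma^j\sqrt{j!})$ form an orthonormal basis of the Gaussian reproducing kernel Hilbert space (Steinwart, Hush, & Scovel, 2006). Let $p_j$ be the polynomial of degree $r$ that equals one at $d_j$ and vanishes at $0$ and at the other detectors. Put

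$$u_j(x)=p_j(x)\exp\big((d_j^2-x^2)/2\sigma^2\big).$$

There is an $M\ge1$, independent of $\sigma\ge\sigma_0$, such that $\|u_j\|\le M\sigma^r$ and $|u_j(x)|\le M|x|$ on $[-1,1]$. Thus (T1) holds with $\tau=2/(M\sigma^r)$, provided that $\rho_2\le\rho_1:=\delta/M$. Fix the anchors accordingly.

If $C\tau^2\le32l$, then (2) gives $\|w\|\le4lM\sigma^r$. The $j$-th derivative of the feature map has norm $\sqrt{(2j-1)!!}\,\sigma^{-j}$. Hence $|f^{(r+1)}|\le M'$ with $M'$ independent of $\sigma$, $C$ and the sample.

Let $Q$ be the polynomial of degree at most $r$ that interpolates $f$ at $r+1$ tied anchors. By Rolle's theorem and repeated integration, $|(f-Q)'|\le2^rM'$ on $[-1,1]$. By (4), and because there are finitely many choices of nodes, $Q'$ is uniformly bounded there too. So $|f'|\le M''$ on $[-1,1]$, where $M''$ depends only on $l$, the detectors and the anchors.

Choose $\rho_2=\min(\rho_1,l^{-2}/M'')$. Then (T2) holds with $\theta=f(0)$ and $\lambda=0$, and Lemma 1 completes the proof. □

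### D. Proof of Lemma 8

Let $L$ and $\hat L$ be the population and empirical hinge risks. For the Bayes rule $h$, we have $R(f)-R(h)\le L(f)-L(h)$ (Zhang, 2004).

We use the standard Rademacher bounds (Bartlett & Mendelson, 2002). The convex hull of a class of VC dimension $V$ has complexity $O(\sqrt{(V+1)/l})$. The unit ball of a kernel with $k(x,x)\le1$ has complexity at most $1/\sqrt l$. By contraction and bounded differences, the means of the functions $(\theta-yu(x))_+$ concentrate uniformly at these rates. Here $\theta\in[0,1]$, and $u$ ranges over such a class, with a bounded offset allowed.

(a) Divide the hinge loss by $1+\sum_tc_t$. With probability at least $1-\alpha$, all ensembles then satisfy

$$|L(f)-\hat L(f)|\le\lambda\Big(1+\sum_tc_t\Big),\qquad\lambda=O\big(\sqrt{(V+\log(2/\alpha))/l}\big).$$

Take $C=1/(\lambda l)$. Comparing a solution $f$ with $h_1$ gives

$$L(f)\le\hat L(h_1)+2\lambda\le\hat L(h)+2\lambda\le L(h)+4\lambda.$$

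(b) We may assume $|b|\le1+\kappa\|w\|$. Indeed, reducing a larger offset to this value keeps the classifier and does not increase (1). Divide the loss by $1+\kappa\|w\|$. With probability at least $1-\alpha$, all such functions satisfy

$$L(f)\le\hat L(f)+\lambda(1+\kappa\|w\|),\qquad\lambda=O\big(\sqrt{\log(2/\alpha)/l}\big),$$

and also $\hat L(f_0)\le L(f_0)+\lambda$ by Hoeffding's inequality.

Choose $C$ with $1/(2Cl)=\lambda\kappa/B$. Using $\|w\|\le\|w\|^2/B+B/4$ and comparing with $f_0$, we get

$$L(f)\le L(f_0)+2\lambda(1+\kappa B)\le L(h)+\xi+2\lambda(1+\kappa B).\qquad\square$$

## References

Alon, N., Livni, R., Malliaris, M., & Moran, S. (2019). Private PAC learning implies finite Littlestone dimension. In *Proceedings STOC'19*.

Bárány, I. & Valtr, P. (1998). A positive fraction Erdős–Szekeres theorem. *Discrete & Computational Geometry, 19*, 335–342.

Bartlett, P. & Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research, 3*, 463–482.

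Ben-David, S., Eiron, N., & Simon, H. (2002). Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research, 3*, 441–461.

Cortes, C. & Vapnik, V. (1995). Support-vector networks. *Machine Learning, 20*, 273–297.

Daniely, A., Linial, N., & Shalev-Shwartz, S. (2014). The complexity of learning halfspaces using generalized linear methods. In *Proceedings COLT'14*.

Donoho, D. & Johnstone, I. (1998). Minimax estimation via wavelet shrinkage. *The Annals of Statistics, 26*, 879–921.

El Alaoui, A. & Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory, 68*.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields, 176*.

Forster, J., Schmitt, N., Simon, H., & Suttorp, T. (2003). Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning, 51*, 263–281.

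Haas, M., Holzmüller, D., von Luxburg, U., & Steinwart, I. (2023). Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.

Kamath, P., Montasser, O., & Srebro, N. (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *Proceedings COLT'20*.

Karhadkar, K., Sietsema, A., Needell, D., & Montúfar, G. (2026). Harmful overfitting in Sobolev spaces. arXiv:2602.00825.

Linial, N., Mendelson, S., Schechtman, G., & Shraibman, A. (2007). Complexity measures of sign matrices. *Combinatorica, 27*, 439–463.

Long, P. & Servedio, R. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning, 78*, 287–304.

Rakhlin, A. & Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In *Proceedings COLT'19*.

Rätsch, G., Onoda, T., & Müller, K.-R. (2001). Soft margins for AdaBoost. *Machine Learning, 42*, 287–320.

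Shalev-Shwartz, S., Shamir, O., & Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing, 40*, 1623–1646.

Steinwart, I. (2002). Support vector machines are universally consistent. *Journal of Complexity, 18*, 768–791.

Steinwart, I., Hush, D., & Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory, 52*, 4635–4643.

Vapnik, V. & Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications, 16*, 264–280.

Zhang, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *The Annals of Statistics, 32*, 56–85.
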